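# A SHORT PROOF OF CONSISTENCY AND CONVERGENCE RATES FOR B-SPLINE UNFOLDING OF BINNED POISSON DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik (2007) proved strong $L^2$-consistency and obtained convergence rates for B-spline sieved quasi-maximum likelihood estimators in Poisson inverse problems. He assumed comparable expected counts in all bins, a smoothness constraint on the sieve and growth conditions on the discretization. A short proof of his theorems is given under the same or weaker assumptions. The exponential inequality behind the original argument is replaced with a deterministic bound that follows from $\log x\le x-1$. When the numbers of bins and splines are of the same order, this bound also gives faster rates. The application to linear sections of spheres is obtained without Bessel functions.

**Keywords:** Poisson inverse problem, quasi-maximum likelihood, B-splines, discretization, stereology.

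**Mathematics Subject Classification:** 62G05, 45Q05.

## 1. THE PROBLEM OF LINEAR SECTIONS

Consider spheres whose centers form a homogeneous Poisson process in $\mathbb R^3$ and whose radii are independent marks in $[0,1]$. Let $f$ be the density of the radii multiplied by the intensity of the centers. A linear probe cuts chords from the spheres. The half-lengths of these chords form a Poisson process with intensity $t\mathcal Kf$, where $t$ is proportional to the length of the probe and

$$(\mathcal Kf)(x)=2x\int_x^1 f(u)\,\mathrm du; \tag{1}$$

see [13, Section 1]. Recovering $f$ is called the SLW problem, after Spektor [9] and Lord and Willis [5].

Szkutnik [13] treated it by approximately maximizing the likelihood of binned counts over a spline sieve. His main results, Theorems 2 and 3 of [13], give strong consistency and convergence rates for a general operator $\mathcal K$ and bins of unequal sizes. Their proofs start from an exponential inequality for the estimator, imported from [10]. They also use a matrix lemma from [11], Ostrowski's theorem, eigenvalue bounds for the B-spline Gram matrix and parts of three proofs in [12]. The rates are then found by integrating a tail bound. Later work on the SLW problem, such as [1, 2], concerns spectral and kernel estimators. We know of no other proof of these theorems.

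This note gives a proof in which no probability bound for the estimator is needed. For every outcome of the experiment, the fitted bin intensities are controlled by the residual at any fixed admissible parameter (Proposition 2). Randomness enters only through the deviations of individual Poisson counts from their means. Apart from textbook inequalities and the Borel–Cantelli lemma, the proof uses only the two standard facts stated in Section 2. No result of [10–13] is assumed.

The ingredients have precedents. Inequality (6) below is the classical comparison of the Hellinger, Kullback–Leibler and $\chi^2$ divergences [14, Section 2.4], and we use it in the usual manner of minimum distance estimation. Werner and Hohage [15] separate a deterministic error analysis from a bound on the Poisson noise, for which they need a uniform concentration inequality. Poisson likelihood estimators are also analyzed through strong convexity in [6] and through the Hellinger distance in [4]. The estimate (10) of the regularization error follows the idea of [12, 13].

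Section 2 collects the facts about the operator. Section 3 derives the deterministic bound and states the theorems, numbered as in [13]. It also points out a conflict between two hypotheses of the SLW corollary in [13]. The remaining proofs are in the Appendix.

## 2. THE FOLDING OPERATOR AND ITS SINGULAR VALUES

Write $L^2=L^2[0,1]$, and let $W_2^k$ be the Sobolev space of order $k$ on $[0,1]$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the norm of an operator, and $\|\cdot\|_1$ denotes the $\ell^1$-norm.

Let $U_n$ be the $n$-dimensional space of splines of order $p\ge1$ (degree $p-1$) on $[0,1]$, with simple equidistant knots and mesh $h=1/(n-p+1)$. Let $B_1,\dots,B_m$ be a partition of $[0,1]$ into bins of positive measures $|B_i|$, and let $V_m$ be spanned by their indicators. The orthogonal projections onto these spaces are $\mathcal P_n^U$ and $\mathcal P_m^V$. For a compact operator $\mathcal K$ on $L^2$, put $\mathcal K_{mn}=\mathcal P_m^V\mathcal K\mathcal P_n^U$.

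The first standard fact is the spline approximation bound

$$\|f-\mathcal P_n^Uf\|_{L^2}\le (h/\pi)^k\|f^{(k)}\|_{L^2},\qquad f\in W_2^k,\quad 1\le k\le p. \tag{2}$$

It is classical up to the constant [8]; this form is Theorem 1 of [7]. By density, $\mathcal P_n^Uf\to f$ for every $f\in L^2$. The second fact is Weyl's inequality [3, Ch. II]: the nonincreasingly ordered singular values $\sigma_j$ of $\mathcal K$ and $s_j$ of $\mathcal K_{mn}$ satisfy

$$|\sigma_j-s_j|\le\|\mathcal K-\mathcal K_{mn}\|. \tag{3}$$

The rest of this section concerns the operator (1) and is needed only for the SLW application. We have $(\mathcal K^*v)(x)=\int_0^x2uv(u)\,\mathrm du$, and differentiation gives

$$\|(\mathcal Kv)'\|_{L^2}\le4\|v\|_{L^2},\qquad \|(\mathcal K^*v)'\|_{L^2}\le2\|v\|_{L^2}.$$

If the bins are intervals of length at most $\ell$, Poincaré's inequality on each bin yields $\|(I-\mathcal P_m^V)\mathcal K\|\le4\ell/\pi$. By (2), $\|\mathcal K(I-\mathcal P_n^U)\|=\|(I-\mathcal P_n^U)\mathcal K^*\|\le2h/\pi$. The sum of these two bounds dominates $\|\mathcal K-\mathcal K_{mn}\|$. The first one, with $j$ equal bins, also gives $\sigma_{j+1}\le4/(\pi j)$.

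For a lower bound, let $F$ range over the span of the functions $\sin(2\pi kx)\mathbf 1_{[1/2,1]}(x)$, $k=1,\dots,j$. Then $v=-F'$ ranges over a $j$-dimensional space, $\mathcal Kv=2xF$, and

$$\|\mathcal Kv\|_{L^2}\ge\|F\|_{L^2}\ge\|v\|_{L^2}/(2\pi j).$$

With the max–min principle, this proves

**Proposition 1.** *For the operator (1), $\sigma_j\asymp j^{-1}$ and $\sigma_j\ge1/(2\pi j)$. If the bins are intervals of length at most $\ell$, then $\|\mathcal K-\mathcal K_{mn}\|\le(4\ell+2h)/\pi$.*

The exact singular functions computed in [13] will not be needed.

## 3. CONSISTENCY AND RATES OF THE SIEVE ESTIMATORS

Now let $\mathcal K$ be any compact operator on $L^2$, and let $N_t$ be a Poisson process with intensity $t\mathcal Kf$. The indices $m$ and $n$ depend on $t$ and tend to infinity with it. The data and their means are

$$y_i=N_t(B_i)/t,\qquad g_i^0=\int_{B_i}\mathcal Kf,\qquad i=1,\dots,m.$$

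Almost sure limits may be read in either of two ways. In the first, $t$ runs through the integers and the joint law of the $N_t$ is arbitrary. In the second, $t$ is real, the counts $N_t(B)$ are nondecreasing in $t$ (the probe is being lengthened), and the partition depends on $t$ only through $m$.

Let $u_1,\dots,u_n$ be the B-spline basis of $U_n$, with Gram matrix $\mathbf G$. Put $f_\theta=\sum_j\theta_ju_j$ and define $\theta^0$ by $f_{\theta^0}=\mathcal P_n^Uf$. Given an $m\times n$ matrix $\mathbf A$, a set $\Theta_n\subset\mathbb R^n$ and $\gamma(t)\in(0,1]$, a *quasi-maximum likelihood (QML) estimator* is $\hat f_t=f_{\hat\theta}$, where $\hat\theta\in\Theta_n$ is measurable and

$$L_t(\mathbf A\hat\theta)\ge\gamma(t)\sup_{\theta\in\Theta_n}L_t(\mathbf A\theta),\qquad L_t(\mathbf g)=\prod_{i=1}^m\frac{(tg_i)^{ty_i}e^{-tg_i}}{(ty_i)!}. \tag{4}$$

Suppose that, for some positive $c_1,c_2$,

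$$c_1/m\le(\mathbf A\theta)_i\le c_2/m\qquad\text{for all }i\text{ and all }\theta\in\Theta_n. \tag{5}$$

For $y\ge0$ and $g>0$, put $d(y,g)=y\log(y/g)-y+g$. Applying $\log x\le x-1$ at $x=\sqrt{g/y}$ and at $x=y/g$ gives

$$(\sqrt y-\sqrt g)^2\le d(y,g)\le(y-g)^2/g. \tag{6}$$

For $y=0$, all three members equal $g$. Fix $\theta\in\Theta_n$, and write $\mathbf g=\mathbf A\theta$ and $\hat{\mathbf g}=\mathbf A\hat\theta$. The function $-t^{-1}\log L_t(\mathbf g)$ differs from $\sum_id(y_i,g_i)$ by a term free of $\mathbf g$, so (4) implies

$$\sum_id(y_i,\hat g_i)\le\sum_id(y_i,g_i)+t^{-1}\log\gamma(t)^{-1}.$$

By (5), the triangle inequality through $\sqrt{y_i}$ and the left half of (6),

$$(\hat g_i-g_i)^2\le\frac{4c_2}m\big(\sqrt{\hat g_i}-\sqrt{g_i}\big)^2\le\frac{8c_2}m\big[d(y_i,\hat g_i)+d(y_i,g_i)\big].$$

Sum over $i$, insert the preceding inequality, and use the right half of (6) with $g_i\ge c_1/m$. The result is

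**Proposition 2.** *Under (5), for every outcome and every $\theta\in\Theta_n$,*

$$\|\mathbf A(\hat\theta-\theta)\|^2\le\frac{16c_2}{c_1}\|\mathbf y-\mathbf A\theta\|^2+\frac{8c_2}{mt}\log\gamma(t)^{-1}. \tag{7}$$

This bound pays for the noise in all $m$ coordinates, whatever the shape of $\Theta_n$. That is affordable, because the tolerance $\gamma(t)$ allowed in [13] already costs as much. Below, relations such as $g_i\asymp m^{-1}$ are uniform in $i$ and $\theta$.

**Theorem 1.** *Let $\hat f_t$ be a QML estimator based on $\mathbf A$, and put $\Lambda=\lambda_{\max}(\mathbf G)/\lambda_{\min}(\mathbf A^T\mathbf A)$. Suppose that:*

- A1. *$m\ge n$ and $\log\gamma(t)^{-1}=O(m\log mt)$;*
- A2. *$g_i^0\asymp m^{-1}$, and $(\mathbf A\theta)_i\asymp m^{-1}$ for $\theta\in\Theta_n$;*
- A3. *$m=o(t)$ and $\Lambda=O(t^\beta)$ for some $\beta\in(0,1)$;*
- A4. *$\|\mathbf A\theta^0-\mathbf g^0\|_1=o(m/\Lambda)$.*

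*If $f\in L^2$ and $\theta^0\in\Theta_n$ for large $n$, then $\|\hat f_t-f\|_{L^2}\to0$ almost surely.*

The main theorems concern a regularized version of the matrix $\mathbf C=[\int_{B_i}\mathcal Ku_j]$. Let $m\ge n$ and $\mathbf T=\operatorname{diag}(|B_i|)$. Then $\mathbf T^{-1/2}\mathbf C\mathbf G^{-1/2}$ represents $\mathcal K_{mn}$ in orthonormal bases of $U_n$ and $V_m$. Its singular value decomposition is therefore $\mathbf V\operatorname{diag}(s_j)\mathbf W^T$, where $\mathbf V^T\mathbf V=\mathbf I$ and $\mathbf W$ is orthogonal. Fix $0<\alpha<p$ and $C_0>0$, and put

$$q=p-\alpha,\qquad\tau=C_0n^{-q/2},\qquad\mathbf C_r=\mathbf T^{1/2}\mathbf V\operatorname{diag}(\max\{s_j,\tau\})\mathbf W^T\mathbf G^{1/2}.$$

The sieve is constrained, with positive constants $a$ and $M$, by

$$\sum_{j=1}^nj^{2a}z_j^2<M\quad\text{for all }\theta\in\Theta_n,\qquad\text{where }\mathbf z=\mathbf W^T\mathbf G^{1/2}\theta. \tag{8}$$

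**Theorem 2.** *Let $\hat f_t$ be a QML estimator based on $\mathbf C_r$, and let (8) hold. Suppose that $C_1\le m|B_i|\le C_2m^\Delta$ and $\sigma_j\ge cj^{-b}$, with positive $C_1,C_2,c,b$ and $0\le\Delta<1$, and that:*

- B1. *$m\ge n$ and $\log\gamma(t)^{-1}=O(m\log mt)$;*
- B2. *$g_i^0\asymp m^{-1}$, and $(\mathbf C\theta)_i\asymp m^{-1}$ for $\theta\in\Theta_n$;*
- B3. *$\|\mathcal K-\mathcal K_{mn}\|=O(n^{-r})$ for some $r>0$;*
- B4. *with $\rho=(a/b)\min\{q,2r\}$ and some $\beta\in(0,1)$,*
$$m^\Delta=o(n^\rho),\qquad m^{\Delta+1}=o(n^{\rho+q}),\qquad mn^q=O(t^\beta).$$

*If $f\in W_2^p$ and $\theta^0\in\Theta_n$ for large $n$, then $\|\hat f_t-f\|_{L^2}\to0$ almost surely.*

This contains Theorem 2 of [13]. Its *weak regime* is the case $q>2r$, where $\rho=2ar/b$, and its *strong regime* is the case $q\le2r$, where $\rho=aq/b$. In both regimes, [13] assumes our B4 with the first condition strengthened to $m^\Delta=o(n^{\rho-q})$. It also assumes B3 in the larger Hilbert–Schmidt norm. (The symbol $S_2^p$ in that statement is read as $W_2^p$, the space used in its proof.)

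Write $\operatorname{MISE}(\hat f_t)=\mathrm E\|\hat f_t-f\|_{L^2}^2$.

**Theorem 3.** *Let the assumptions of Theorem 2 hold with $m\asymp n$. Fix $D>0$ and put $\mu=\min\{p+\alpha,\rho\}-\Delta$. There are $C$ and $t_0$ such that, for all $t\ge t_0$ and all $f\in W_2^p$ with $\|f^{(p)}\|_{L^2}\le D$ and $\theta^0\in\Theta_n$,*

$$\operatorname{MISE}(\hat f_t)\le C\big(n^{q+1}t^{-1}\log t+n^{-\mu}\big).$$

*Hence, if $0<\nu\le\mu$ and $n\asymp t^{1/(\nu+q+1)}$, then $\operatorname{MISE}(\hat f_t)=O(t^{-s}\log t)$ uniformly in such $f$, with $s=\nu/(\nu+q+1)$.*

*In particular, if $\rho>q+\Delta$, this rate holds with $n\asymp t^{\beta/(q+1)}$, $\beta=1-s$, and the following exponents.*

| Regime | Range of $\alpha$ | $s$ | As $\alpha$ grows |
|---|---|---|---|
| weak | $\alpha\le 2ra/b-p-\Delta$ | $\dfrac{\alpha}{p+1}$ | increases |
| weak | larger $\alpha$ | $\dfrac{2ra-b\Delta-bq}{2ra-b\Delta+bq+2b}$ | increases |
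| strong | $\alpha\le\dfrac{p(a-b)-b\Delta}{a+b}$ | $\dfrac{\alpha}{p+1}$ | increases |
| strong | larger $\alpha$ | $\dfrac{q(a-b)-b\Delta}{q(a+b)+b(2-\Delta)}$ | decreases |

For $m\asymp n$, the condition $\rho>q+\Delta$ is the same as $m^\Delta=o(n^{\rho-q})$. The last assertion is thus Theorem 3 of [13]. Every entry of the table corresponds to some $\nu<\mu$, so the choice $\nu=\mu$ gives a strictly faster rate.

For the SLW problem we use the bins of [13]. Their endpoints $\xi_i$ solve $H(\xi_i)=i/m$, where $H(x)=x^2(3-2x)$.

**Corollary 1.** *Let $\mathcal K$ be given by (1), and let $\hat f_t$ be a QML estimator based on $\mathbf C_r$ and these bins. Assume (8), B1, $m\asymp n$, $f\in W_2^p$, and $\theta^0\in\Theta_n$ for large $n$. Assume also that, for some positive $c_3,c_4$,*

$$c_3(1-x)\le\int_x^1\varphi\le c_4(1-x),\qquad0\le x\le1, \tag{9}$$

*for $\varphi=f$ and for all $\varphi=f_\theta$, $\theta\in\Theta_n$. Then $\hat f_t$ is strongly $L^2$-consistent and $\operatorname{MISE}(\hat f_t)=O(t^{-s}\log t)$ in each of the following cases:*

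1. *$2<a\le4p$, $\alpha=p-1/2$, $n\asymp t^{4/(a+4)}$ and $s=(a-2)/(a+4)$;*
2. *$a>4p$, $\alpha=[p(a-1)-1/2]/(a+1)$, $n\asymp t^{1/(p+1)}$ and $s=\alpha/(p+1)$.*

*These values of $\alpha$ maximize the tabulated exponent for $b=1$, $\Delta=1/2$ and $r=1/4$, the parameters used in [13].*

Corollary 1 of [13] assumes instead that $f$ and the $f_\theta$ are bounded and bounded away from zero, which implies (9). The reason for weakening that hypothesis is the following.

**Remark 1.** For the operator (1) and these bins, suppose that (8) holds with $a\ge1$ and that $\theta^0\in\Theta_n$ for all large $n$. If $f$ is continuous, then $f(0)=0$. Thus no $f\in W_2^p$ bounded away from zero meets the other hypotheses of that corollary. Condition (9) does allow $f(0)=0$, and Theorems 1–3 are unaffected. As in [13], the inclusion $\theta^0\in\Theta_n$ remains an assumption; we do not describe the functions that satisfy it.

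## 4. APPENDIX

Throughout, $t$ is large and $C$ is a generic constant independent of $t$, $\theta$ and the data. Either A3 or B4 gives $m\le t$, so the last term of (7) is at most $Ct^{-1}\log t$. Lemma 1, proved at the end, states that $\|\mathbf y-\mathbf g^0\|^2=O(t^{-1}\log^2t)$ almost surely.

*Proof of Theorem 1.* By A2, $\|\mathbf g^0-\mathbf A\theta^0\|^2\le Cm^{-1}\|\mathbf g^0-\mathbf A\theta^0\|_1$. Hence (7) gives

$$\|\hat f_t-\mathcal P_n^Uf\|_{L^2}^2\le\Lambda\|\mathbf A(\hat\theta-\theta^0)\|^2\le C\Lambda\Big(\|\mathbf y-\mathbf g^0\|^2+\frac{\|\mathbf g^0-\mathbf A\theta^0\|_1}{m}+\frac{\log t}t\Big).$$

The right side tends to zero almost surely by Lemma 1, A3 and A4. Also $\mathcal P_n^Uf\to f$. □

*Proof of Theorem 2.* We first bound the effect of regularization. If $s_j<\tau$, then (3) and B3 give $cj^{-b}\le\tau+Cn^{-r}$, and so $j^{-2a}\le Cn^{-\rho}$. By (8), for every $\theta\in\Theta_n$,

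$$m\|(\mathbf C_r-\mathbf C)\theta\|^2\le C_2m^\Delta\tau^2\sum_{j:\,s_j<\tau}z_j^2\le Cm^\Delta n^{-q-\rho}. \tag{10}$$

By the second condition in B4, it follows that $\|(\mathbf C_r-\mathbf C)\theta\|=o(m^{-1})$ uniformly on $\Theta_n$. Together with B2, this shows that $\mathbf A=\mathbf C_r$ satisfies (5).

Next, $\max\{s_j,\tau\}\ge\tau$ and $|B_i|\ge C_1/m$. Therefore, for every $\theta\in\mathbb R^n$,

$$\|f_\theta\|_{L^2}^2=\|\mathbf z\|^2\le\tau^{-2}\|\mathbf T^{-1/2}\mathbf C_r\theta\|^2\le Cmn^q\|\mathbf C_r\theta\|^2.$$

Apply this to $\hat\theta-\theta^0$, and use (7) at $\theta^0$. Write

$$\mathbf y-\mathbf C_r\theta^0=(\mathbf y-\mathbf g^0)+\mathbf e+(\mathbf C-\mathbf C_r)\theta^0,\qquad\mathbf e=\mathbf g^0-\mathbf C\theta^0,$$

and estimate the last summand by (10). This gives

$$\|\hat f_t-\mathcal P_n^Uf\|_{L^2}^2\le Cmn^q\Big(\|\mathbf y-\mathbf g^0\|^2+\|\mathbf e\|^2+\frac{\log t}t\Big)+Cm^\Delta n^{-\rho}. \tag{11}$$

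Since $e_i=\int_{B_i}\mathcal K(f-\mathcal P_n^Uf)$, the Cauchy–Schwarz inequality and (2) yield

$$\|\mathbf e\|_1^2\le\sum_i\frac{e_i^2}{|B_i|}\le\|\mathcal K\|^2\|f-\mathcal P_n^Uf\|_{L^2}^2\le Cn^{-2p}\|f^{(p)}\|_{L^2}^2. \tag{12}$$

By B2, $|e_i|\le C/m$, so $mn^q\|\mathbf e\|^2\le Cn^q\|\mathbf e\|_1=O(n^{-\alpha})$. By Lemma 1 and B4, the other terms in (11) are almost surely $O(t^{\beta-1}\log^2t)+o(1)$. Since $\mathcal P_n^Uf\to f$, the theorem follows. □

*Proof of Theorem 3.* Neither the constant in (11) nor the threshold on $t$ needed for it depends on $f$. By (12) and B2,

$$\|\mathbf e\|^2\le Cm^{\Delta-1}n^{-2p},\qquad\mathrm E\|\mathbf y-\mathbf g^0\|^2=\frac1t\sum_ig_i^0\le\frac{\|\mathbf C\theta^0\|_1+\|\mathbf e\|_1}t\le\frac Ct,$$

uniformly for $\|f^{(p)}\|_{L^2}\le D$. Take expectations in (11) and add $\|f-\mathcal P_n^Uf\|_{L^2}^2\le Cn^{-2p}$. With $m\asymp n$, this gives

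$$\operatorname{MISE}(\hat f_t)\le C\big(n^{q+1}t^{-1}\log t+n^{\Delta-p-\alpha}+n^{\Delta-\rho}\big),$$

which is the asserted bound. If $n\asymp t^{1/(\nu+q+1)}$, then both $n^{q+1}/t$ and $n^{-\nu}$ are of order $t^{-s}$.

For the table, put $\kappa=(\rho-q-\Delta)/2>0$ and $\nu=\min\{\alpha,\kappa\}$. Then $\nu<\mu$, because $\Delta<p$ and $\rho-\Delta=2\kappa+q$. If $\alpha\le\kappa$, then $s=\alpha/(p+1)$; otherwise $s=\kappa/(\kappa+q+1)$. Substituting

$$\kappa=\frac{2ra-b\Delta-bq}{2b}\quad\text{(weak)},\qquad\kappa=\frac{q(a-b)-b\Delta}{2b}\quad\text{(strong)}$$

gives the stated ranges and exponents. Finally, $\kappa/(q+1)$ decreases with $q$ in the weak regime. In the strong regime, $\kappa>0$ forces $a>b$, so this ratio increases with $q$. □

*Proof of Corollary 1.* By (9), $\mathcal K\varphi$ lies between $c_3H'/3$ and $c_4H'/3$. Since $\int_{B_i}H'=1/m$, condition B2 holds. The function $H'$ is concave, symmetric about $1/2$ and at most $3/2$. Its integral over an interval of length $\ell$ therefore lies between $H(\ell)\ge\ell^2$ and $3\ell/2$. Consequently,

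$$\frac2{3m}\le|B_i|\le m^{-1/2}.$$

We may thus take $\Delta=1/2$. By Proposition 1, we may also take $b=1$ and any $r\le1/2$; choose $r=1/4$.

In case 1, $q=1/2$, $\rho=a/2$ and $\kappa=(a-2)/4\in(0,\alpha]$. In case 2, $q=(2p+1/2)/(a+1)<1/2$, $\rho=aq$ and $\kappa=\alpha>0$. In both cases $\rho>q+\Delta$ and $\rho+q>3/2$, and the stated $n$ is of order $t^{1/(\nu+q+1)}$ with $\nu=\kappa$. So B4 holds, and Theorems 2 and 3 apply.

The tabulated exponent is continuous in $\alpha$. It increases up to the larger of $p-1/2$ and $[p(a-1)-1/2]/(a+1)$, and decreases afterwards. The second number is the larger one exactly when $a>4p$. □

*Proof of Remark 1.* Let $\phi_1,\dots,\phi_n\in U_n$ be the right singular functions of $\mathcal K_{mn}$ given by $\mathbf W$. The coordinates of $\theta^0$ in (8) are $z_j=\langle f,\phi_j\rangle$. By Proposition 1 and (3), $j^{-1}\le2\pi(s_j+\|\mathcal K-\mathcal K_{mn}\|)$. Hence, for $v\in L^2$,

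$$|\langle\mathcal P_n^Uf,v\rangle|\le\Big(M\sum_jj^{-2}\langle v,\phi_j\rangle^2\Big)^{1/2}\le C\big(\|\mathcal K_{mn}v\|_{L^2}+\|\mathcal K-\mathcal K_{mn}\|\,\|v\|_{L^2}\big).$$

In the limit, $|\langle f,v\rangle|\le C\|\mathcal Kv\|_{L^2}$. Take $v=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}$, for which $0\le\mathcal Kv\le2\varepsilon$, and let $\varepsilon\to0$. □

**Lemma 1.** *If $m\le t$ and $g_i^0\le c/m$ for all $i$ and all large $t$, then $\|\mathbf y-\mathbf g^0\|^2=O(t^{-1}\log^2t)$ almost surely.*

*Proof.* Let $k$ be a large integer. For $t\in[k,k+1)$ we have $m\le k$, so at most $k^2$ bins are in use. Let $B$ be one of them, taken from a partition of size $m$, and let $N$ be $N_k(B)$ or $N_{k+1}(B)$. Its mean $\lambda$ is at most $2ck/m$. For $u=\pm\sqrt{m/k}\in[-1,1]$,

$$\mathrm Ee^{u(N-\lambda)}=e^{\lambda(e^u-1-u)}\le e^{\lambda u^2}\le e^{2c}.$$

Markov's inequality gives

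$$\mathrm P\big(|N-\lambda|>4\sqrt{k/m}\,\log k\big)\le2e^{2c}k^{-4}.$$

By the Borel–Cantelli lemma, almost surely none of these events, at most $2k^2$ for each $k$, occurs for large $k$. For real $t$, the count $N_t(B)$ lies between $N_k(B)$ and $N_{k+1}(B)$, whose means differ by at most $c$. In either reading, therefore,

$$\max_i|y_i-g_i^0|=O\big((mt)^{-1/2}\log t\big)$$

almost surely. Squaring and summing over the $m$ bins gives the claim. □

## REFERENCES

[1] B. Ćmiel, Z. Szkutnik, J. Wojdyła, *Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative*, Electron. J. Statist. **12** (2018), 194–223.

[2] A. Dudek, Z. Szkutnik, *Minimax unfolding of the spheres size distribution from linear sections*, Statist. Sinica **18** (2008), 1063–1080.

[3] I.C. Gohberg, M.G. Krein, *Introduction to the theory of linear nonselfadjoint operators*, Amer. Math. Soc., Providence, 1969.

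[4] S. Hundrieser, T. Manole, D. Litskevich, A. Munk, *Local Poisson deconvolution for discrete signals*, arXiv:2508.00824 (2025).

[5] G.W. Lord, T.F. Willis, *Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete*, A.S.T.M. Bull. **56** (1951), 177–187.

[6] M.G. Moore, M.A. Davenport, *Estimation of Poisson arrival processes under linear models*, arXiv:1803.00980 (2018).

[7] E. Sande, C. Manni, H. Speleers, *Sharp error estimates for spline approximation: explicit constants, n-widths, and eigenfunction convergence*, arXiv:1810.13418 (2019 version).

[8] L.L. Schumaker, *Spline functions: basic theory*, Krieger, Malabar, 1993.

[9] A.G. Spektor, *Analysis of distribution of spherical particles in non-transparent structures*, Zavodsk. Lab. **16** (1950), 173–177.

[10] Z. Szkutnik, *Unfolding intensity function of a Poisson process in models with approximately specified folding operator*, Metrika **52** (2000), 1–26.

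[11] Z. Szkutnik, *A note on quasi-maximum likelihood solutions to an inverse problem for Poisson processes*, Statist. Probab. Lett. **60** (2002), 253–263.

[12] Z. Szkutnik, *B-splines and discretization in an inverse problem for Poisson processes*, J. Multivariate Anal. **93** (2005), 198–221.

[13] Z. Szkutnik, *Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm*, Opuscula Math. **27** (2007), no. 1.

[14] A.B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, 2009.

[15] F. Werner, T. Hohage, *Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data*, arXiv:1204.1669 (2012).
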